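\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\pf}{\operatorname{pf}}
\newcommand{\ecut}{\eta_{\rm cut}}
\newcommand{\eq}{\mathrel{\theta}}

\title{The Cost of Reconstructing Relative-Prime Presentations\\under Fixed Finite-Monoid Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

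\begin{document}
\maketitle

\begin{abstract}
Let $h:\Sigma^*\to M$ be a morphism into a finite monoid, and let $L\subseteq\Sigma^+$ be $h$-substitutable and unit-separated. Kuriyama attached to $(L,h)$ a canonical grammar of relative primes and valid productions. He learned it with polynomial update time under a cancellation condition, PTLD, and asked how far efficient reconstruction extends.

We remove PTLD and determine the cost of doing so. Every finite monoid has a \emph{ladder index} $1\le\lambda(M)\le|M|$. Whenever there are finitely many primes and valid productions, a set-driven learner recovers all of them, together with one canonical start rule per accepting class. It runs in time $N^{\log_2\lambda(M)+O(1)}$ on samples of total length $N$, and its characteristic data are polynomial in the size and thickness of the target grammar. For every $M$ there is an observer into $M$ for which no set-driven learner attains an exponent below $\log_2\lambda(M)$.

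The data bound rests on short witnesses of primality. For a finite grammar with $q$ primes and thickness $\tau$, the cut-separation radius is at most $|M|^2q\tau^2$. Under PTLD it is at most $q\tau$, and there are examples with radius $(1-o(1))q\tau$. This answers Kuriyama's question on prime-prefix escape.

The compressed, finite-state presentation behaves differently. For one fixed observer into a three-element monoid, it cannot be computed from a deterministic automaton for $L$ in time polynomial in input and output size, unless $\mathrm P=\mathrm{NP}$. This holds for finite substitutable languages with residual splitting at most three and exact-factor multiplicity at most four.
\end{abstract}

\section{Introduction}

A strong learner must converge to a canonical grammar for its target language. Clark obtained such a learner for substitutable languages with finitely many primes, by using prime congruence classes as nonterminals~\cite{Clark}. Kuriyama extended the construction to the relative congruence $\theta_{L,h}={\equiv_L}\cap\ker h$, where $h$ is a fixed finite-monoid observer~\cite{K}. In this setting factorization need not be unique, and finitely many primes may support infinitely many valid productions. There are accordingly two canonical targets. The \emph{direct grammar} lists the valid productions. The \emph{residual controller} is the minimal automaton for their right-hand sides.

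The algorithmic results of~\cite{K} leave three gaps. The direct grammar is learned efficiently only under prime-target left-division determinism (PTLD). Even then the data bound contains a parameter $\ecut$, the length of the words needed to certify primality, which is in general only shown to be finite. Finally, the controller is obtained from a correct weak hypothesis by exhaustive search. Questions~17.4 and~17.5 of~\cite{K} ask what can be improved.

We show that for the direct grammar, PTLD affects the degree of the polynomial and is not needed for its existence. The degree is governed by one feature of the observer. Two interchangeable words of different types may acquire the same type after enough context is attached, and context on the left may be traded against context on the right. The ladder index $\lambda(M)$ is the largest possible number of minimal trades. One binary choice in the language can therefore create $\lambda(M)$ choices in the grammar. We prove that in a finite language nothing substantially worse can happen.

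\paragraph{Main contributions.}
All pairs $(L,h)$ below are $h$-substitutable and unit-separated, with $L\subseteq\Sigma^+$. The finite relative presentation property (FRP) means that there are finitely many primes and valid productions.
\begin{enumerate}[leftmargin=2.2em]
\item For set-driven strong learning of all FRP pairs, the best update exponent for the worst observer into $M$ lies between $\log_2\lambda(M)$ and $\log_2\lambda(M)+c$, where $c$ is absolute (Theorem~\ref{thm:exponent}). The upper bound comes with data polynomial in the size and thickness of the target. The lower bound is unconditional and counts valid productions. Our target keeps one canonical start rule per accepting class, and it is the grammar of~\cite{K} whenever factorization is unique.
\item Every FRP pair satisfies $\ecut\le|M|^2q\tau^2$. Under PTLD, $\ecut\le q\tau$, and the leading constant cannot be lowered (Theorems~\ref{thm:escape} and~\ref{thm:linear}, Proposition~\ref{prop:sharp}).
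\item Unless $\mathrm P=\mathrm{NP}$, the passage from a correct weak hypothesis to the residual controller cannot be made output-polynomial (Theorem~\ref{thm:hard}). This is so for a fixed alphabet, a three-element monoid and finite languages given by automata. Bounded residual splitting and bounded exact-factor multiplicity, two of the conditions proposed in~\cite[Question~17.4]{K}, do not suffice for this passage even together.
\end{enumerate}
The third result concerns procedures that start from a description of the language. It does not exclude a learner that is helped by a specially chosen sample.

\section{Related work and positioning}

The closest work is~\cite{K}, from which we take the definitions, the weak learner and the test for primality. The weak learner descends from those of Clark and Eyraud~\cite{ClarkEyraud} and Yoshinaka~\cite{Yoshinaka}. The table compares the reconstruction results.

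\begin{center}
\small
\begin{tabular}{lll}
\toprule
 & Kuriyama~\cite{K} & This paper\\
\midrule
polynomial updates & PTLD, finitely many primes & all FRP pairs\\
data parameters & size, thickness and $\ecut$ & size and thickness\\
$\ecut$ under PTLD & finite & at most $q\tau$, asymptotically sharp\\
controller from a correct CFG & computable in the limit & not output-polynomial if $\mathrm P\ne\mathrm{NP}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Grammatical inference.}
We use characteristic samples in the sense of de la Higuera~\cite{Higuera}, with thickness as an additional parameter. Coste and Nicolas learn a different canonical form for local substitutable languages in polynomial time and thick data~\cite{CosteNicolas}. Kuriyama proves an exponential data lower bound for a two-element typing, measured against an arbitrary grammar for the target~\cite[Proposition~6.4]{Kweak}. Our parameters are those of the canonical grammar, so there is no conflict. One step of our learner uses extra data to pay for time, a device discussed by Pitt~\cite{Pitt}. Finite languages have only a limited supply of data, which is where the ladder index enters.

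\paragraph{Decomposition of languages.}
For regular prefix codes, factorizations correspond to states that lie on every accepting path~\cite{CFPR}. Our cut graph is a two-sided version of that picture. The proof of Theorem~\ref{thm:linear} charges each new witness length to a new prime, in the spirit of decomposition refinement for normed processes~\cite{CL}. The name ``ladder index'' is borrowed from stability theory~\cite{Hodges}. A ladder of height one underlies the finite example without unique factorization in~\cite[Section~13]{K}, and Proposition~\ref{prop:ladder} lengthens and iterates that example.

\paragraph{Chordless paths.}
Valid productions correspond to chordless paths. Such paths can be listed efficiently~\cite{UnoSatoh}, although finding one through a prescribed vertex is NP-hard~\cite{Bienstock}. Hardness of the latter kind does not suffice for Theorem~\ref{thm:hard}, because \emph{all} valid productions of a negative instance must fit into a small automaton. The concluding time-out argument is standard in enumeration complexity; see~\cite{LLR}.

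\section{Relative classes and their cut graphs}

We recall the terminology of~\cite{K}. Let $\D_L(x)=\{(u,v):uxv\in L\}$, and call $h(x)$ the \emph{type} of $x$. Write $x\eq y$ if $\D_L(x)=\D_L(y)$ and $h(x)=h(y)$. This is a congruence. The class of $x$ is $[x]$. It is \emph{live} if $\D_L(x)\ne\varnothing$ and \emph{accepting} if $x\in L$.

The language is \emph{$h$-substitutable} if words of equal type with a common context are equivalent. It is \emph{substitutable} if this holds for the trivial observer. The pair is \emph{unit-separated} if $[\eps]=\{\eps\}$.

\medskip
\noindent\textbf{Standing hypothesis.}
A pair is \emph{admissible} if $\varnothing\ne L\subseteq\Sigma^+$ and it is $h$-substitutable and unit-separated. All general statements concern admissible pairs. They satisfy \emph{typed cancellation}:
\begin{equation}
\label{eq:cancel}
[uxv]=[uyv]\text{ is live and }h(x)=h(y)\quad\Longrightarrow\quad x\eq y.
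\end{equation}

For classes $X,Y$, write $X\cdot Y$ for the product of sets and $X*Y$ for the class containing it. A live non-unit class is \emph{prime} if it is not of the form $X\cdot Y$ with $X,Y$ non-unit classes. Let $\Pcal$ be the set of primes and $q=|\Pcal|$.

For a sequence $\alpha$ of primes, $\overline\alpha$ is its set product, and its \emph{value} is the class containing $\overline\alpha$. It is an \emph{exact factorization} of $X$ if $\overline\alpha=X$. It is \emph{prime-irreducible} if no contiguous block of length at least two has prime value. A production $P\to\alpha$ is \emph{valid} if $|\alpha|\ge2$, the value of $\alpha$ is the prime $P$, and no proper block of length at least two has prime value. Let $\Vcal$ be the set of valid productions and $\Val_P$ the set of their right-hand sides for $P$. The \emph{lexical rules} are $P\to a$ for $a\in P\cap\Sigma$.

PTLD says that $sr=sr'=h(P)$ implies $r=r'$ whenever $P$ is prime and $s,r,r'$ are types of live words. It holds for every group observer. We use the following results of~\cite{K}.
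\begin{enumerate}[label=(K\arabic*),leftmargin=3em]
\item Every live non-unit class has an exact factorization. The length $\ell(X)$ of a shortest word of $X$ is additive over exact products (Lemma~4.2, Theorem~4.4).
\item There are at most $|M|$ accepting classes. Under FRP, the valid and lexical rules derive from each prime exactly its own words (Theorem~6.3, Section~6.1).
\item Under PTLD, $u^{-1}P$ is empty or a single class, for every word $u$ and prime $P$ (Lemma~7.8).
\item Under PTLD, a live non-unit class has a unique exact factorization, and no other prime-irreducible sequence has that value. If also $q<\infty$, then FRP holds (Theorems~7.19, 7.21 and~7.22).
\end{enumerate}

\subsection{The direct grammar}

Let $\omega(X)$ be the shortlex least word of $X$, and extend $\omega$ to sequences by concatenation. Every factor of $\omega(X)$ is the least word of its own class. Define $\pf(X)=X$ for a prime $X$. For any other live non-unit class, write $\omega(X)=uv$ with $u,v\ne\eps$, with $X=[u]\cdot[v]$, and with $u$ as short as possible. Put $\pf(X)=\pf([u])\pf([v])$. This is an exact factorization, and $\omega(\pf(X))=\omega(X)$.

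\begin{definition}[Direct grammar and thickness]
For an FRP pair, $G^\star_{L,h}$ consists of the valid productions, the lexical rules, and the rule $S\to\pf(X)$ for each accepting class $X$. Each prime $P$ is named by $\omega(P)$. The \emph{thickness} $\tau$ is the largest length of a shortest yield of a right-hand side.
\end{definition}

By (K2) this grammar generates $L$. Also $\ell(X)\le\tau$ whenever $X$ is prime or accepting. The grammar of~\cite[Theorem~6.3]{K} has a start rule for every exact factorization of an accepting class. It is otherwise identical and has the same thickness.

\subsection{Cuts}

A \emph{cut} of a word $w$ is a pair $([u],[v])$ with $w=uv$. It is \emph{nontrivial} if $u,v\ne\eps$. Thus $w\in Y\cdot Z$ exactly when $(Y,Z)$ is a cut of $w$. A cut of a word of $X$ is \emph{exact} if all words of $X$ have it. A live non-unit class is prime exactly when it has no exact nontrivial cut.

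\begin{definition}[Cut graph]
The cut graph of a live class $X$ has as vertices the pairs of classes $(U,V)$ with $U*V=X$. It has an edge labelled $a\in\Sigma$ from $(U,V)$ to $(U',V')$ when $U'=U*[a]$ and $V=[a]*V'$. Its source is $([\eps],X)$ and its sink is $(X,[\eps])$.
\end{definition}

\begin{lemma}[Words as paths]
\label{lem:paths}
A path is determined by its endpoints and its label. The source--sink paths correspond bijectively to the words of $X$, and the vertices on the path of $w$ are the cuts of $w$. If $X$ is finite, its cut graph is finite and acyclic.
\end{lemma}

\begin{proof}
Along a path with a given label, the first components are determined from the initial vertex and the second components from the final vertex. This proves the first two assertions. Every vertex lies on a source--sink path, so a cycle would give infinitely many words.
\end{proof}

\section{Short witnesses of primality}

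The \emph{cut-separation radius} $\ecut$ is the least number such that, for every prime $P$ and every nontrivial cut of $\omega(P)$, some word of $P$ of length at most $\ecut$ lacks that cut.

\subsection{A polynomial bound for every FRP pair}

\begin{theorem}[Polynomial escape]
\label{thm:escape}
Assume FRP. If a cut of a word of the live class $X$ is not exact, then some word of $X$ of length at most
\[
\ell(X)+|M|^2q\tau(\tau-1)
\]
lacks it. In particular, $\ecut\le|M|^2q\tau^2$.
\end{theorem}

\begin{proof}
Let $c=(Y,Z)$ be the cut. An \emph{occurrence} is a triple $(U,A,V)$ of classes with $A$ prime and $U*A*V=X$. Its \emph{standard path} is the path labelled $\omega(A)$ from $(U,A*V)$ to $(U*A,V)$. Call the occurrence \emph{blocked} if $c$ is an inner vertex of this path.

For a blocked occurrence we have $\omega(A)=uv$ with $u,v\ne\eps$, $U*[u]=Y$ and $[v]*V=Z$. By~\eqref{eq:cancel}, the occurrence is determined by $A$, $|u|$, $h(U)$ and $h(V)$. Hence there are at most $|M|^2q(\tau-1)$ blocked occurrences.

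Choose $x\in X$ without the cut $c$. By (K1) and (K2), $x$ has a derivation tree whose root has as children an exact factorization of $X$, and whose other inner nodes use valid or lexical rules. Every prime-labelled node below the root carries an occurrence, given by the classes of the parts of $x$ to its left and right. The endpoints of this occurrence are cuts of $x$, so they differ from $c$.

Select the root. For each blocked occurrence that appears in the tree, also select one node of least height carrying it. Such a node uses a valid production, because a prime containing a letter is never blocked. Let $H$ be the union of the standard paths of the unblocked children of the selected nodes. Then $H$ avoids $c$. The root contributes at most $\ell(X)$ edges to $H$, and every other selected node contributes at most $\tau$.

By induction on the height of its selected node, the endpoints of each blocked occurrence in the tree are joined by a path in $H$. Indeed, its unblocked children have their standard paths in $H$, and its blocked children have selected nodes of smaller height. The same argument at the root gives a source--sink path in $H$. A shortest one uses each edge at most once, and its label is the required word.
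\end{proof}

\subsection{The sharp bound under PTLD}

\begin{lemma}[Localization of cuts]
\label{lem:local}
Assume PTLD. Let $puvs$ be live, and let $p'\eq p$, $x\eq uv$ and $s'\eq s$. Then
\[
p'xs'\in[pu]\cdot[vs]\iff x\in[u]\cdot[v].
\]
\end{lemma}

\begin{proof}
If $X=P_1\cdots P_k$ is an exact factorization and $a$ is a letter, then $a^{-1}X=(a^{-1}P_1)P_2\cdots P_k$. By (K3) this set is contained in one class. It is also a union of classes. By induction, every nonempty left quotient of a live class by a word is a single class. Thus equivalent prefixes can be cancelled from equivalent live words. By unit separation, live classes are prefix-free.

The implication from right to left is clear. Conversely, let $y\in[pu]$ be a prefix of $p'xs'$. If $y$ were a proper prefix of $p'$, it would be a proper prefix of the equivalent word $p'u$. If $p'x$ were a proper prefix of $y$, it would be a proper prefix of the equivalent word $yv$. Hence $y=p'u'$ and $x=u'v'$ for some $u',v'$. Cancellation gives $u'\eq u$ and then $v'\eq v$.
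\end{proof}

\begin{theorem}[Linear prime-prefix escape]
\label{thm:linear}
If PTLD holds and $q<\infty$, then $\ecut\le q\tau$.
\end{theorem}

\begin{proof}
Whenever $uv$ is a shortest word of a live class, put
\[
d(u,v)=\min\bigl\{|x|-|uv|:x\in[uv]\setminus[u]\cdot[v]\bigr\},
\]
with $\min\varnothing=\infty$. Let $\Delta$ be the set of finite positive values of $d$. We show that $\Delta$ has few elements and small gaps.

Fix $\delta\in\Delta$, and choose $(u,v)$ with $d(u,v)=\delta$ and $|uv|$ minimal. Both $u$ and $v$ are nonempty. Put $X=[uv]$, and let $x$ attain the minimum defining $d(u,v)$. Since $\delta>0$, the word $\omega(X)$ lies in $[u]\cdot[v]$. We may therefore assume $uv=\omega(X)$.

\emph{Claim.} Let $x=x_1\cdots x_k$ with $k\ge2$ and all $x_i\ne\eps$. Put $w=\omega([x_1])\cdots\omega([x_k])$ and $g=|w|-\ell(X)$. Then $g>0$ and $\delta-g\in\Delta\cup\{0\}$.

Clearly $w\in X$ and $0\le g\le\delta$. If $w\notin[u]\cdot[v]$, then $g=\delta$ and the claim holds. Otherwise write $w=pu'v's$, where $u'v'$ is the $j$th factor $\omega([x_j])$, $pu'\eq u$ and $v's\eq v$. Lemma~\ref{lem:local} gives $x_j\notin[u']\cdot[v']$, so
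\[
d(u',v')\le|x_j|-|u'v'|\le|x|-|w|=\delta-g.
\]
Conversely, if $x'$ attains $d(u',v')$, the lemma gives $px's\notin[u]\cdot[v]$. Hence $\delta\le g+d(u',v')$. Thus $d(u',v')=\delta-g$. If $g$ were zero, then $|u'v'|<|w|=|uv|$ would contradict the choice of $(u,v)$. This proves the claim.

Suppose $x$ shared a nontrivial cut with $\omega(X)$. Splitting $x$ there would give $w=\omega(X)$ and $g=0$, contrary to the claim. So $x$ lacks every nontrivial cut of $\omega(X)$. It follows that $X$ is prime and that $\delta$ is the \emph{largest} value of $d$ over the nontrivial cuts of $\omega(X)$. Distinct elements of $\Delta$ therefore yield distinct primes. None of these contains a letter, so $|\Delta|\le q-1$.

Now split $x$ according to the first production in a derivation of $x$ from the prime $X$. Then $|w|\le\tau$, so $0<g\le\tau$. By the claim, each element of $\Delta$ exceeds a smaller element of $\Delta\cup\{0\}$ by at most $\tau$. Hence every finite value of $d$ is at most $(q-1)\tau$. Adding $\ell(P)\le\tau$ proves the theorem.
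\end{proof}

\begin{proposition}[Sharpness]
\label{prop:sharp}
For $n,k\ge2$, the language
\[
L=\{ab^jzd^{jk}:j\ge0\}\cup\{cd^{nk}\}
\]
with the trivial observer is admissible and satisfies PTLD. It has $q=n+5$, $\tau\le n+k+2$ and $\ecut\ge nk+1$. Consequently $\ecut/(q\tau)\to1$ when $k=n^2\to\infty$.
\end{proposition}

\begin{proof}
Put $Z_t=\{b^izd^j:ik-j=t\}$ for $t\in\mathbb Z$, and $R_t=\{x:xd^t\in L\}$ for $t\ge0$. The words in any one of these sets have the same distribution. Two distinct words of $L$ have their common prefixes in $\{\eps\}\cup ab^*$ and their common suffixes in $d^*$. Hence distinct words with a common context lie in the same $R_t$ or the same $Z_t$. So $L$ is substitutable, and its live classes are these sets together with singletons, among them $\{\eps\}$. PTLD holds because the observer is a group.

The classes $[a],[b],[d]$ and $Z_0$ contain letters and are prime. For $t\ne0$ we have $Z_t=b^iZ_0d^{ik-t}$, where $i\ge0$ is least with $ik\ge t$. We have $R_t=aZ_t$ for $t>nk$, and $R_t=R_{t+1}d$ when $k\nmid t$. The remaining classes $P_i=R_{ik}$, $0\le i\le n$, are prime. Indeed, $P_i$ contains a word beginning with $c$, and it contains $ab^iz$, whose proper prefixes have singleton classes. Thus $q=n+5$.

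The sequences with value $Z_0$ are $[b]^jZ_0[d]^{jk}$. Those with value $P_i$ are $[a][b]^jZ_0[d]^{(j-i)k}$ and $P_j[d]^{(j-i)k}$, with $j\ge i$. Removing those with a proper prime-valued block leaves the valid productions
\[
Z_0\to[b]Z_0[d]^k,\qquad P_i\to[a][b]^iZ_0,\qquad P_i\to P_{i+1}[d]^k\quad(i<n).
\]
The start rule is $S\to P_0$. Since $\ell(P_i)\le i+2$, we obtain $\tau\le n+k+2$. Finally $\omega(P_0)=az$, and the only word of $P_0$ outside $[a]\cdot[z]$ is $cd^{nk}$.
\end{proof}

\section{Ladders and the number of prime sequences}

\begin{definition}[Ladder index]
A \emph{ladder of height $r\ge0$} in $M$ consists of elements $g,g',a_1,\ldots,a_r,b_1,\ldots,b_r$ such that, for $0\le i,j\le r$,
\[
a_i\cdots a_1\,g\,b_1\cdots b_j=a_i\cdots a_1\,g'\,b_1\cdots b_j
\iff i+j\ge r.
\]
The \emph{ladder index} $\lambda(M)$ is one more than the greatest height of a ladder.
\end{definition}

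The $r+1$ products $a_i\cdots a_1$ are distinct, so $1\le\lambda(M)\le|M|$. Groups have index one. Let $T_m=\{0,\ldots,m-1\}$ under addition truncated at $m-1$. The choice $g=0$, $g'=m-1$, $a_i=b_j=1$ shows that $\lambda(T_m)=m$.

\begin{proposition}[Ladders multiply valid productions]
\label{prop:ladder}
Let $\lambda=\lambda(M)\ge2$. There is an observer $h$ into $M$ such that, for infinitely many $k$, some admissible pair $(L_k,h)$ has at least $\lambda^k$ valid productions, where $L_k$ is substitutable and consists of $2^k+1$ words of length at most $(2\lambda-1)k$.
\end{proposition}

\begin{proof}
Take a ladder of height $r=\lambda-1$. Regard its $2r+2$ entries as distinct letters, each mapped by $h$ to the element it names. Put
\[
B=a_r\cdots a_1\{g,g'\}b_1\cdots b_r.
\]
Both words of $B$ have the same type. Let $e$ be the idempotent power of this type, and add a letter $c$ with $h(c)=e$. For the infinitely many $k\ge2$ for which $B^k$ has type $e$, put $L_k=B^k\cup\{c\}$.

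Two words with a common context either both belong to $L_k$, or differ only by exchanges of $g$ and $g'$. In both cases their distributions agree. So $L_k$ is substitutable and the pair is admissible. The set $L_k$ is one class, and it is prime because it contains a letter.

For $0\le i\le r$, the two-word set $W_i=a_i\cdots a_1\{g,g'\}b_1\cdots b_{r-i}$ is a class. It is prime, since at each nontrivial cut position the two parts containing $g$ and $g'$ have different types. Hence
\[
\sigma_i=[a_r]\cdots[a_{i+1}]\,W_i\,[b_{r-i+1}]\cdots[b_r]
\]
is a prime sequence with set product $B$. The set product of any proper block of $\sigma_{i_1}\cdots\sigma_{i_k}$ is closed under exchanging $g$ and $g'$, so it is a whole class. If the block has length at least two, that class is not prime. Therefore all $\lambda^k$ productions $L_k\to\sigma_{i_1}\cdots\sigma_{i_k}$ are valid.
\end{proof}

The next theorem shows that this construction is extremal, up to an additive constant in the exponent.

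\begin{theorem}[Ladder bound]
\label{thm:count}
Let $\lambda=\lambda(M)$. A finite live class $X$ is the value of at most
\[
|X|^{2+\log_2(\lambda+1)}\le|X|^{3+\log_2\lambda}
\]
prime sequences.
\end{theorem}

\begin{proof}
Every prime $A$ occurring in such a sequence is finite. Fix words $x_A,x'_A\in A$ with no common nontrivial cut, as follows. If $A$ contains a letter, use that letter twice. Otherwise the source and sink of its cut graph are not adjacent, and no single vertex separates them. Menger's theorem gives two internally disjoint paths, and we use their labels, which are distinct.

Associate with $\alpha=A_1\cdots A_k$ the pair
\[
(w,w')=(x_{A_1}\cdots x_{A_k},\ x'_{A_1}\cdots x'_{A_k})\in X^2.
\]
It suffices to show that a fixed pair arises from at most $(\lambda+1)^{\log_2|X|}$ sequences.

The cut graph of $X$ is acyclic, so the paths of $w$ and $w'$ visit their common vertices in the same order. These vertices divide $(w,w')$ into \emph{segments} $(y,y')$. If $y=y'$, Lemma~\ref{lem:paths} shows that the two subpaths coincide, so $y$ is a single letter. Call the other segments \emph{forks}, and let $K$ be their number. Choosing a side of each fork gives $2^K$ distinct paths. Hence $K\le\log_2|X|$.

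Each \emph{piece} $(x_{A_i},x'_{A_i})$ begins and ends at a common vertex, so it is a run of consecutive segments. The division into pieces determines $\alpha$. A piece with no fork is a single letter. In particular, at most one sequence arises if $K=0$. Otherwise the pieces containing forks divide the forks into $m$ consecutive groups, for some $m$, in one of $\binom{K-1}{m-1}$ ways.

Fix one group, and let $(y,y')$ be the pair of words extending from its first fork to its last. Let $\cdots u_2u_1$ and $v_1v_2\cdots$ be the letters of the non-fork segments immediately to its left and right. The piece containing the group has the form
\[
(u_i\cdots u_1\,y\,v_1\cdots v_j,\quad u_i\cdots u_1\,y'\,v_1\cdots v_j).
\]
Let $E$ be the set of $(i,j)$ for which these two words have the same type. It is upward closed and contains the pair $(i,j)$ of the piece. That pair is minimal in $E$. For if $(i-1,j)\in E$, then~\eqref{eq:cancel} shows that the two words of the piece share the cut after their first letter. The case $(i,j-1)\in E$ is symmetric.

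List the minimal elements of $E$ as $(i_0,j_r),\ldots,(i_r,j_0)$, with $i_0<\cdots<i_r$ and $j_0<\cdots<j_r$. Then $(i_s,j_t)\in E$ exactly when $s+t\ge r$. Take for $g,g'$ the types of the two words at $(i_0,j_0)$, and put
\[
a_s=h(u_{i_s}\cdots u_{i_{s-1}+1}),\qquad b_t=h(v_{j_{t-1}+1}\cdots v_{j_t}).
\]
This is a ladder of height $r$. So each group has at most $\lambda$ possible pieces, and the number of sequences is at most
\[
\sum_{m=1}^K\binom{K-1}{m-1}\lambda^m\le(\lambda+1)^K.\qedhere
\]
\end{proof}

For a finite set $D$ of words, let $\|D\|$ be the sum of their lengths. A finite language has at most $\|L\|^2$ live non-unit classes, each with at most $|L|$ words. This gives the following consequence.

\begin{corollary}[Finite languages]
\label{cor:finite}
If $L$ is finite, then $|\Vcal|\le\|L\|^{5+\log_2\lambda(M)}$.
\end{corollary}

\section{Strong reconstruction without PTLD}

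A \emph{learner} in this section is set-driven: it is an algorithm that maps finite sets of words to grammars. A finite set $C\subseteq L$ is \emph{characteristic} if the learner outputs $G^\star_{L,h}$ on every finite $D$ with $C\subseteq D\subseteq L$. This is the criterion of~\cite[Definition~15.4]{K}, and it implies strong identification in the limit.

\subsection{Two auxiliary lemmas}

The bound on contexts in~\cite{K} uses PTLD. The following weaker bound does not.

\begin{lemma}[Short contexts]
\label{lem:context}
Under FRP, every nonempty live word $x$ has a context $(y,z)$ with $|yz|\le2(q|x|+1)\tau$.
\end{lemma}

\begin{proof}
Take a shortest word $yxz\in L$ and a derivation tree for it. Consider the two branches leading to the first and last letters of $x$. Every letter of $yz$ lies in a subtree that hangs off one of these branches and is disjoint from $x$. By minimality such subtrees have shortest yields, so each node of the branches contributes at most $\tau$ letters to $yz$.

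Along one branch, the part of $x$ below the current node takes at most $|x|$ values. If two nodes had the same label and the same part of $x$, replacing the upper subtree by the lower would shorten $yz$. So each branch has at most $q|x|$ prime-labelled nodes, besides the root.
\end{proof}

\begin{lemma}[Listing valid productions]
\label{lem:list}
Let $w$ belong to a prime. Suppose that for every nonempty factor of $w$ we know whether it lies in a prime, and in which. Then the valid right-hand sides $\alpha$ with $w\in\overline\alpha$ can be listed without repetition, with delay polynomial in $|w|$.
\end{lemma}

\begin{proof}
Put $n=|w|$. On the vertices $0,\ldots,n$, draw an edge $i\to j$ labelled $P$ when $i<j$ and the factor between positions $i$ and $j$ lies in the prime $P$. Omit the edge $0\to n$. The required sequences are the labels of the chordless paths from $0$ to $n$.

A chordless path $0=i_0,\ldots,i_k$ extends to such a path exactly when there is a path from $i_k$ to $n$ whose later vertices receive no edge from $i_0,\ldots,i_{k-1}$. The condition is clearly necessary. It is sufficient because all edges point forward, so a shortest such continuation has no chord.

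Since $\theta$ is a congruence, both chordlessness and this condition depend only on the label of the path and on $i_k$. Given a prime sequence, dynamic programming finds one path with that label for each possible endpoint. We can thus decide in polynomial time whether the sequence is one of those required, and whether it is a prefix of one. Depth-first search through these prefixes has depth at most $n$, branching at most $n^2$, and no dead ends.
\end{proof}

\subsection{The optimal exponent}

\begin{theorem}[Optimal update exponent]
\label{thm:exponent}
There is an absolute constant $c$ such that the following hold for every finite monoid $M$, with $\lambda=\lambda(M)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $h:\Sigma^*\to M$ there is a learner with running time $O(\|D\|^{\log_2\lambda+c})$ for which every admissible FRP pair $(L,h)$ has a characteristic sample. The total length of this sample is bounded by an absolute polynomial in $q$, $|\Vcal|$, $\tau$, $|M|$ and $|\Sigma|$.
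\item There is an observer $h$ into $M$ for which no learner with running time $O(\|D\|^e)$, $e<\log_2\lambda$, has characteristic samples, of any size, for all admissible pairs $(L,h)$ with $L$ finite.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is trivial for $\lambda=1$. Otherwise use Proposition~\ref{prop:ladder}. On the input $D=L_k$, which has total length $O(k2^k)$, the learner must write at least $\lambda^k$ productions. We turn to (i) and put $N=\|D\|$.

\emph{The procedure.} Call a nonempty factor of a word of $D$ \emph{observed}. The weak grammar $W$ of~\cite{K} has a nonterminal $\langle u\rangle$ for each observed $u$. Its rules are $S\to\langle w\rangle$ for $w\in D$, the rules $\langle uv\rangle\to\langle u\rangle\langle v\rangle$ and $\langle a\rangle\to a$, and $\langle u\rangle\to\langle v\rangle$ whenever $u,v$ have equal types and a common context in $D$. Every word derived from $\langle u\rangle$ is equivalent to $u$, so $L(W)\subseteq L$ \cite[Theorem~15.7]{K}. The learner performs four steps.
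\begin{enumerate}[leftmargin=2.2em]
\item Build $W$. For each observed $u$ fix a context $(y,z)$ in $D$. Put an observed $v$ in the class of $u$ if $h(u)=h(v)$ and $yvz\in L(W)$.
\item Regard a cut of a class as exact if all its observed members have it. Regard a class as prime if it has no such nontrivial cut. Name it by its least member.
\item Output the lexical rules of the observed letters. For the class $X$ of each sample word, compute $\pf(X)$ from the cuts found in Step~2 and output $S\to\pf(X)$.
\item Apply Lemma~\ref{lem:list} to every observed member of a prime, and output the productions found, with duplicates removed.
\end{enumerate}
The computation is given $O(N^{\lceil\log_2\lambda\rceil+c-1})$ steps, with $c$ fixed below. If it runs out of time, or meets an inconsistency, the learner returns $W$.

\emph{The sample.} Let $\mathcal X$ consist of the primes and the classes of the nonempty factors of the words $\omega(X)$ with $X$ accepting. It has at most $q+|M|\tau^2$ members, each with $\ell\le\tau$. For each $X\in\mathcal X$, place the following words in one shortest context of $X$:
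\begin{itemize}
\item the word $\omega(X)$;
\item for each inexact cut of $\omega(X)$, a shortest word of $X$ lacking it;
\item if $X$ is prime, its letters and the words $\omega(\alpha)$ for $\alpha\in\Val_X$.
\end{itemize}
Let $C_0$ be the resulting subset of $L$. It has at most $\tau|\mathcal X|+|\Sigma|+|\Vcal|$ words. By Theorem~\ref{thm:escape} and Lemma~\ref{lem:context}, each has length at most $|M|^2q\tau^2+2(q\tau+1)\tau$.

\emph{Correctness.} Let $C_0\subseteq D\subseteq L$. Then $W$ simulates every rule of $G^\star_{L,h}$, with $\langle\omega(P)\rangle$ in place of $P$. For start rules, note that the shortest context of an accepting class is empty. Hence $L(W)=L$, and Step~1 computes $\theta$ on the observed words.

An exact cut always passes the test of Step~2, so no composite class is regarded as prime. For $X\in\mathcal X$, the word $\omega(X)$ is observed, and its inexact cuts fail the test. So the primes, their names and the start rules are correct. All live letters are observed, so the lexical rules are correct. Step~4 lists only valid productions, and it finds $P\to\alpha$ when it processes $\omega(\alpha)$. Without the time limit, the procedure therefore outputs $G^\star_{L,h}$ within $O((|\Vcal|+1)N^{c_0})$ steps, for an absolute constant $c_0$.

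\emph{The time limit.} We enlarge $C_0$ so that $|\Vcal|\le N^{5+\log_2\lambda}$ for every supersample. Suppose first that $L$ has a word of length at least $|\Vcal|$. Along its derivation, the length of the shortest yield of the sentential form starts at most $\tau$ and grows by at most $\tau$ per step. So $L$ has a word of length between $|\Vcal|$ and $|\Vcal|+\tau$, and we add it.

Otherwise $L$ is finite and all its words are shorter than $|\Vcal|$. We add words until their total length reaches $|\Vcal|$ or $L$ is exhausted. This adds length at most $2|\Vcal|$.

Every supersample now has $N\ge|\Vcal|$ or is the whole of a finite $L$. In the latter case Corollary~\ref{cor:finite} applies. So $c=c_0+6$ suffices.
\end{proof}

\begin{corollary}[Groups are the uniform case]
Let $\mathbf V$ be a class of finite monoids closed under submonoids and finite direct products. One update exponent suffices for the admissible FRP pairs of all observers into members of $\mathbf V$ if and only if $\mathbf V$ consists of groups.
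\end{corollary}

\begin{proof}
Groups have $\lambda=1$. A finite monoid that is not a group has an idempotent $e\ne1$. In that case $\mathbf V$ contains $\{1,e\}^r$, which is the monoid of subsets of $\{1,\ldots,r\}$ under union. The choice $g=\varnothing$, $g'=\{1,\ldots,r\}$, $a_i=\{i\}$, $b_j=\{r+1-j\}$ is a ladder of height $r$. Apply Theorem~\ref{thm:exponent}.
\end{proof}

\section{A lower bound for residual controllers}

The canonical finite-state presentation of~\cite[Section~10]{K} consists of the primes, the lexical rules, all exact factorizations of the accepting classes, and the \emph{residual controller}. The states of the controller are the distinct nonempty languages $\alpha^{-1}\Val_P$. We encode a prime $P$ by $\omega(P)$ and the controller by its transition table.

Let $G$ be a directed acyclic graph. A \emph{hole} is a path $v_0,\ldots,v_k$, $k\ge2$, such that $v_0v_k$ is an edge and no other edge joins nonconsecutive vertices. We call $v_0v_k$ its \emph{closing edge}. Triangles count as holes. We first realize the holes of any such graph as valid productions. We then construct a graph whose holes have a small automaton whenever a given formula is unsatisfiable.

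\subsection{Realizing holes as valid productions}

\begin{theorem}[Realization of holes]
\label{thm:realize}
There is a fixed observer $h_0:\Sigma_0^*\to T_3$ with the following property. From a directed acyclic graph $G$ one can construct in polynomial time a deterministic automaton for a finite substitutable language $L_G$, with $(L_G,h_0)$ admissible, and the names of distinct primes $E_{vw}$ indexed by the edges of $G$, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the valid productions whose right-hand sides use only the primes $E_{vw}$ are exactly
\[
E_{v_0v_k}\to E_{v_0v_1}\cdots E_{v_{k-1}v_k}\qquad(v_0,\ldots,v_k\text{ a hole});
\]
\item there are only polynomially many other valid productions, each of polynomial length;
\item there are polynomially many live classes, each with at most four exact factorizations.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this subsection. Most of the construction serves to secure (ii).

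\paragraph{The network.}
We define a linearly ordered set of \emph{nodes}. Take the vertices $v$ of $G$ in topological order. For each $v$, list a node $e^{\rm in}$ for every edge $e$ entering $v$, then two nodes $v^-$ and $v^+$, and then a node $e^{\rm out}$ for every edge $e$ leaving $v$. Insert a \emph{rail node} at both ends of the whole list and between any two consecutive nodes, except between $v^-$ and $v^+$. The nodes $v^-$ are \emph{gates}, and all other nodes are \emph{ordinary}. The arcs, all pointing forward, are as follows.
\begin{description}[leftmargin=2em]
\item[Weight 0.] Each rail node except the last, and each $v^+$, has an arc to the next rail node. For each $v$, its in-nodes are joined in order into a chain, and so are $v^+$ and its out-nodes. Each edge $e$ gives an arc $e^{\rm out}\to e^{\rm in}$.
\item[Weight 1.] The last in-node of $v$, if there is one, has an arc to $v^-$. Each ordinary node off the rail receives an arc from the last rail node before it.
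\item[Weight 2.] Two parallel arcs join $v^-$ to $v^+$. Two parallel arcs join an ordinary node $p$ to a later node $p'$ whenever at most one ordinary node lies strictly between them.
\end{description}
All in-degrees and out-degrees are at most ten. The network has two further properties.
\begin{enumerate}[label=(N\arabic*),leftmargin=3em]
\item An ordinary node is joined to each later node by two paths of weight-two arcs that have no common arc and no common inner node.
\item A node $p$ later than $v^+$ is reachable from $v^+$ with total weight at most one exactly when $p$ is ordinary, or $p=w^-$ for an edge $vw$.
\end{enumerate}
For (N1), number the ordinary nodes in between. Let one path visit the odd ones and the other the even ones. If there are none, use two parallel arcs. For (N2), ordinary nodes are reached along the rail. Entering a gate costs at least one, and so does leaving the rail. A path of weight at most one from $v^+$ to $w^-$ therefore avoids the rail and uses $e^{\rm out}\to e^{\rm in}$ for $e=vw$. Conversely, each edge gives such a path.

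\paragraph{The language.}
Let $\Sigma_0$ consist of a letter $t$ and letters $o_{i,m}$ and $c_i$, for $1\le i\le10$ and $m\in\{0,1,2\}$. Put $h_0(o_{i,m})=m$ and $h_0(t)=h_0(c_i)=0$. Number the arcs $1,2,\ldots$. Replace the $j$th arc, of weight $m$, by a path spelling its \emph{code} $o_{i,m}t^jc_{i'}$. Choose distinct indices $i$ for arcs with the same tail, and distinct indices $i'$ for arcs with the same head.

With the first node initial and the last node final, we obtain a trim acyclic automaton that is deterministic in both directions. Let $L_G$ be its language and $s$ its number of states. For states $p,p'$, let $X(p,p')$ be the set of labels of paths from $p$ to $p'$. The type of a label is its total weight, truncated at two.

\begin{lemma}[Classes of $L_G$]
\label{lem:classes}
The language $L_G$ is substitutable, and its live syntactic classes are the nonempty sets $X(p,p')$. If $|X(p,p')|\ge2$, then each of its words labels only one path in the automaton.
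\end{lemma}

\begin{proof}
Two distinct paths from $p$ to $p'$ separate at a node and meet again at a node, so each contains a whole arc. A code labels only one path. Two-way determinism then gives the last assertion. It follows that the words of $X(p,p')$ all have the same distribution.

If $yxz\in L_G$ and $yx'z\in L_G$, then $x$ and $x'$ both lead from the state reached by $y$ to the unique state from which $z$ is accepted. So the words accepted in a given context form one set $X(p,p')$. By trimness every nonempty set of this form arises in this way.
\end{proof}

Thus the live relative classes are the nonempty parts of the sets $X(p,p')$ of each type. There are at most $3s^2$ of them. Since $X(p,p)=\{\eps\}$, the pair is admissible.

A prime sequence $A_1\cdots A_k$ whose value lies in $X(p,p')$ has a \emph{trace} $p=p_0,\ldots,p_k=p'$ with $A_i\subseteq X(p_{i-1},p_i)$. In particular $k<s$. Likewise, if a class in $X(p,p')$ is a product of two non-unit classes, then all its paths from $p$ pass through a common inner state.

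\begin{lemma}[Primes of $L_G$]
\label{lem:primes}
Let $p'\ne p$ be reachable from $p$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $p$ is not a node, the only possible prime in $X(p,p')$ is the singleton of the letter leaving $p$. If $p'$ is entered by the letter $t$, the only possible prime is $\{t\}$.
\item If $p$ is ordinary and $p'$ is a node, the class of type two in $X(p,p')$ is prime.
\item If $p=v^-$, then $X(p,p')$ is one class. It is prime exactly when it is a single letter, or $p'$ is ordinary, or $p'=w^-$ for an edge $vw$.
\item A live non-unit class of type at most one has a unique exact factorization, and is the value of at most one prime-irreducible sequence.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the first or last letter is forced and has weight zero, so it splits off exactly. Part (b) follows from (N1).

In (c), every word has type two. If $p'$ is not a node, it has a unique predecessor $p''$. The class is then a single letter, or the product of $X(p,p'')$ and a letter. If $p'=v^+$, the two parallel arcs show that the class is prime. If $p'$ is a later node, (N1) shows that $v^+$ is the only common inner state. The class is therefore composite exactly when $X(v^+,p')$ is a single class. This means that no path from $v^+$ to $p'$ has weight at most one, and (N2) applies.

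For (d), let $h'$ record total weight modulo an integer larger than the weight of every path. This is a group observer, so $(L_G,h')$ is admissible and satisfies PTLD. The classes of weight at most one are the same for $h_0$ and $h'$, and so are their factorizations. Apply (K4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
Put $E_{vw}=X(v^-,w^-)$ for each edge $vw$. These are distinct primes, and their least words are computable in polynomial time from the automaton. Each occurs at only one place in the automaton, so a live sequence of them has a trace consisting of gates. By Lemma~\ref{lem:primes}(c), a sequence with such a trace is valid exactly when the corresponding vertices form a hole. This proves (i).

Let $\mathcal I$ be the set of prime-irreducible sequences having a trace that starts at an ordinary node. We show that $|\mathcal I|$ is polynomial in $s$. Let $A_1\cdots A_k\in\mathcal I$, and let $A_1\cdots A_i$ be its longest prefix of type at most one. By (d), this prefix is determined by its value. For $j\ge i+2$, part (b) shows that $p_j$ is not a node. By (a), the next prime is then forced. So the sequence is determined by $p_0$, the value of the prefix, $A_{i+1}$, $A_{i+2}$ and $k$.

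Now let $A_1\cdots A_k$ be a valid right-hand side whose trace does not consist of gates. By (a), $p_0$ is a node. If it is ordinary, then $A_1\cdots A_{k-1}\in\mathcal I$, which leaves polynomially many possibilities.

Suppose that $p_0$ is a gate. By (c), $p_k$ is a node. Let $p_j$ be the first state of the trace that is not a gate. By (c) and (a), either $p_j$ is ordinary, or the trace follows an arc from the gate $p_{j-1}$ letter by letter until it reaches an ordinary node. In either case let $p_m$, $m\ge j$, be that ordinary node.

If $m=1$, then $A_2\cdots A_k\in\mathcal I$. If $m\ge2$, then $A_1\cdots A_m$ has prime value by (c), so $m=k$. Moreover $j\le2$, since otherwise $A_2\cdots A_k$ would be a proper prime-valued block of length at least two. The sequence is then determined by $p_0$, $A_1$, $A_2$ and $k$. This proves (ii).

For (iii), by (d) we need only consider a class of type two in some $X(p,p')$. An exact factorization is determined by its trace, and the states of the trace lie on all paths of the class. By (a), the trace contains every state up to and including the first node of these paths, and every state after their last node. If the paths contain no node, the whole trace is forced. By (N1), the only possible common state strictly between the first and last nodes is $v^+$, when the first node is $v^-$. So at most two states are optional, namely this $v^+$ and the last node.
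\end{proof}

\subsection{A graph that hides a satisfying assignment}

Let $\varphi$ be a CNF formula with variables $x_1,\ldots,x_n$ and $m$ clauses, where $n,m\ge2$. The graph $G_\varphi$ has one row for each clause. A path through the row chooses an assignment satisfying that clause. Its vertices are grouped into \emph{cells}, ordered as
\[
(0,0),\quad(1,1),\ldots,(1,n),(1,0),\quad\ldots,\quad(m,1),\ldots,(m,n),(m,0).
\]
The second coordinate, read modulo $n+1$, is the \emph{column}. The cell $(r,0)$ has one vertex $z_r$, with flag $0$. For $i\ge1$, the cell $(r,i)$ has four vertices $(r,i,b,f)$, with \emph{bit} $b\in\{0,1\}$ and \emph{flag} $f\in\{0,1\}$. There are three kinds of edges, all leading to later cells.
\begin{itemize}
\item \emph{Steps} join consecutive cells. A vertex with flag $f'$ has a step to $(r,i,b,f)$ in the next cell when $f=\max(f',\sigma)$, where $\sigma=1$ if setting $x_i=b$ satisfies clause $r$, and $\sigma=0$ otherwise. The steps into $z_r$ come from the vertices $(r,n,b,1)$.
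\item \emph{Conflicts} join $(r,i,b,f)$ to $(r',i,1-b,f')$, for all $r<r'$ and all flags.
\item There is one further edge, $z_0z_m$.
\end{itemize}
A step advances the column by one, and the other edges preserve it. Conflicts between adjacent rows would suffice to express consistency. We include them for all pairs of rows, so that a hole containing one conflict cannot go around the columns twice.

\begin{lemma}[Holes of $G_\varphi$]
\label{lem:holes}
The formula $\varphi$ is satisfiable exactly when $G_\varphi$ has a hole from $z_0$ to $z_m$ whose path consists of steps. If $\varphi$ is unsatisfiable, the holes with any given closing edge are accepted, as sequences of edges, by a deterministic automaton of size polynomial in $n$ and $m$.
\end{lemma}

\begin{proof}
A path of steps from $z_0$ to $z_m$ selects, for each $r$, an assignment satisfying clause $r$. It is a hole exactly when no conflict joins two of its vertices, that is, when all these assignments agree. This proves the first assertion.

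Call a path with at least two edges, together with an edge from its first vertex to its last, a \emph{cycle}. Its vertices lie in distinct cells. Its closing edge skips a cell, so it is not a step. The number of steps in a cycle is therefore a multiple of $n+1$.

Suppose that $\varphi$ is unsatisfiable. Then every hole, viewed as a cycle, contains a conflict $uu'$, in some column $i$. Any other vertex of the hole in column $i$ differs in its bit from $u$ or from $u'$. It is adjacent to that vertex, and so must be its neighbour on the cycle. Hence the vertices in column $i$ are consecutive on the cycle, and at most one step enters this column. Thus the hole has at most $n+1$ steps.

Conversely, consider a cycle with at most $n+1$ steps and no chord between vertices at cyclic distance at most five. We claim that it is a hole. This is immediate if it has at most eleven vertices, so suppose it has more. Each column it meets occupies one consecutive stretch of the cycle. A stretch in column zero has at most two vertices. In any other stretch the bits alternate, so a fourth vertex would be adjacent to the first. Thus every stretch has at most three vertices. Every edge joins equal or consecutive columns, so its ends are at cyclic distance at most five. This proves the claim.

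The holes are therefore exactly the cycles passing this test. An automaton can perform the test by storing the first six vertices, the last six vertices, and the number of steps up to $n+1$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Controller lower bound]
\label{thm:hard}
Consider the finite substitutable languages $L\subseteq\Sigma_0^+$ for which $(L,h_0)$ is admissible and every live class has at most four exact factorizations. Suppose that an algorithm, given a deterministic automaton for such an $L$, computes the canonical finite-state presentation of $(L,h_0)$ in time polynomial in the total size of its input and output. Then $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Given $\varphi$, apply Theorem~\ref{thm:realize} to $G_\varphi$. Suppose that $\varphi$ is unsatisfiable. By Lemma~\ref{lem:holes}, each $\Val_P$ is the union of a language with polynomially many residuals and a set of words of polynomial total length. Adding that set creates at most one new residual for each prefix of its words. So the controller has polynomial size. By Theorem~\ref{thm:realize}(iii), so do the remaining components.

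Hence there is a polynomial $p$ such that the algorithm stops within $p(|\varphi|)$ steps whenever $\varphi$ is unsatisfiable. Run it for that many steps. If it has not stopped, $\varphi$ is satisfiable. If it has stopped, search the controller for a word of $\Val_{E_{z_0z_m}}$ that uses only primes $E_{vw}$ with $vw$ a step. By Theorem~\ref{thm:realize}(i) and Lemma~\ref{lem:holes}, such a word exists exactly when $\varphi$ is satisfiable. This decides satisfiability in polynomial time.
\end{proof}

\begin{remark}[Scope]
The automaton gives a right-linear grammar of polynomial size and thickness. So the canonicalization step in the lifting theorem~\cite[Theorem~15.21]{K} cannot be made output-polynomial unless $\mathrm P=\mathrm{NP}$. In the notation of~\cite{K}, these pairs have exact-factor multiplicity $m_{\rm ex}\le4$. They have residual splitting $r_{\rm res}\le3$, because $r_{\rm res}\le|M|$ always holds~\cite[Theorem~7.1]{K}.
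\end{remark}

\section{Open problems and next steps}

\begin{question}[Helpful samples]
For fixed $h$, can the residual controller be learned, whenever it is finite, with polynomial update time and data polynomial in its size and thickness? By Theorem~\ref{thm:hard}, such samples could not in general be constructed from an automaton in output-polynomial time, unless $\mathrm P=\mathrm{NP}$.
\end{question}

\begin{question}[Smaller hard instances]
Does Theorem~\ref{thm:hard} hold for the two-element semilattice, or under unique factorization?
\end{question}

\begin{question}[Escape without PTLD]
For fixed $M$, the worst-case radius of FRP pairs is $O(q\tau^2)$, and it can be as large as $(1-o(1))q\tau$. Which order is correct?
\end{question}

\begin{question}[All start factorizations]
Does Theorem~\ref{thm:exponent}\textup{(i)} remain true if the learner must list every exact factorization of each accepting class?
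\end{question}

\section{Conclusion}

For every fixed observer, the direct grammar of an admissible FRP pair is strongly learnable with polynomial updates and with data polynomial in its size and thickness. For set-driven learners and the worst observer into $M$, the degree of the update time is $\log_2\lambda(M)$ up to an absolute additive constant. Primality has polynomial-length witnesses throughout this class, and under PTLD the bound $q\tau$ is asymptotically sharp. Compressing the productions into the residual controller is harder. Unless $\mathrm P=\mathrm{NP}$, it cannot be done in output-polynomial time, even from an automaton for a finite substitutable language.

\end{document}
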